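# A Short Proof of the Work and Span Bounds for Parallel Nucleus Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi, Dhulipala, and Shun (VLDB 2022) gave a parallel peeling algorithm for the $(r,s)$-clique core numbers of a graph with $n$ vertices, $m=\Omega(n)$ edges, and arboricity $\alpha$, where $r<s$ are constants. Their main theorem bounds its expected work by $O(m\alpha^{s-2}+\rho\log n)$ and its span, with high probability, by $O(\rho\log n+\log^2 n)$. Here $\rho$ is the peeling complexity. The proof relies on a parallel orientation algorithm, a clique listing theorem, the Chiba–Nishizeki inequality, and a batch-parallel Fibonacci heap.

We give a proof that invokes none of these. We implement the algorithm's subroutines by array scans and static hash tables, and charge all of the work to one sum over cliques. In the same model, which has unit-cost fetch-and-add, this gives $O(m\alpha^{s-2})$ work in expectation and with high probability, and $O((\rho+1)\log n)$ span with high probability. The $s$-cliques are never stored.

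## 1 Introduction

A standard way to locate the dense parts of a graph is to remove its sparsest parts repeatedly. Removing vertices of low degree yields the $k$-cores, and removing edges that lie in few triangles yields the $k$-trusses. The $(r,s)$ nucleus decomposition of Sarıyüce *et al.* [13] covers both cases: it removes $r$-cliques that lie in few $s$-cliques.

Two difficulties arise if the $s$-cliques are too numerous to store. When an $r$-clique is removed, the $s$-cliques containing it must be found again. The algorithm must also find the $r$-cliques of least count without keeping a bucket for every possible count. Shi, Dhulipala, and Shun [16] address both with their algorithm ARB-NUCLEUS-DECOMP. For constants $r<s$ and $m=\Omega(n)$, their main theorem states that it computes the decomposition in

$$
O(m\alpha^{s-2}+\rho\log n)\ \text{amortized expected work and}\ O(\rho\log n+\log^2 n)\ \text{span w.h.p.}\tag{1}
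$$

Their argument first computes an orientation with out-degrees $O(\alpha)$ and cites a clique listing theorem [15] for the initial counts. It bounds the first step of each update by a lemma that it derives from an inequality of Chiba and Nishizeki [2], and bounds the later steps by the out-degrees. Finally, it cites the amortized analysis of a batch-parallel Fibonacci heap [18].

This paper replaces these separate analyses with one. To extend a clique by a vertex, it suffices to scan the neighbors of its vertex of least degree. This holds at every depth of the recursion and for every vertex order. Moreover, each clique is extended only a constant number of times in the entire run. Listing, counting, and updating therefore cost a constant multiple of a single sum of minimum degrees. The same sum pays for finding the least count by scanning the remaining $r$-cliques, so the heap can be replaced by an array.

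The pseudocode in [16] takes the orientation as a parameter and treats intersection and bucketing as subroutines. We keep its recursion and its update rule and supply elementary implementations of these three components. Under the assumptions of [16], recalled in Section 3, our contributions are:

- A complete proof of the bounds (1), including correctness, whose only imported tools are filter, minimum, and static hashing.
- The removal of both additive terms. The work is $O(m\alpha^{s-2})$ in expectation and w.h.p., and the span is $O((\rho+1)\log n)$ w.h.p. The data structures remain linear in the size of the graph and the number of $r$-cliques. In [16], the term $\rho\log n$ is removed only by allowing space proportional to the number of $s$-cliques.

## 2 Related Work

Peeling by degree goes back to Matula and Beck [11]. Sarıyüce *et al.* defined nucleus decomposition [13] and gave local parallel algorithms for it [14]. The only proof of (1) that we know is the one in [16]. The later work on nucleus hierarchies [17] uses its bounds as a black box. Zhang *et al.* [19] recently developed a different approach based on counting.

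Chiba and Nishizeki [2] bounded the sum of minimum degrees over edges. Eden, Ron, and Seshadhri [5, Claim 3.1] extended the bound to cliques, with a more direct argument than the one in [16]. Our Lemma 2 is their argument, reproduced in full. Their sampling algorithm also grows a clique through its vertex of least degree. Mirsohi *et al.* [12] write the cost of clique listing under a given vertex order as a sum of minima and study how to optimize the order.

Dhulipala *et al.* [4] obtained a work-efficient parallel $k$-core algorithm using buckets. Liu, Dong, Gu, and Sun [10, Theorem 3.1] showed that rescanning the remaining vertices is already work-efficient. We apply their charging argument to $r$-cliques, in the variant that jumps to the least remaining count, which also appears in [8]. A similar charge is used for hierarchy construction in [17]. Appending an item to the next frontier when its counter crosses the threshold is the method of ParK [3] and PKC [9].

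The individual devices are thus known. What we add is the observation that the sum of [5] accounts for the whole nucleus computation under any vertex order. The orientation algorithm, the listing theorem, and the level-by-level analysis of the updates then become unnecessary.

## 3 Preliminaries

**Graph Notation and Definitions.** Let $G=(V,E)$ be a simple undirected graph with $V=\{1,\dots,n\}$ and $m\ge1$ edges. As in [16], $m=\Omega(n)$ and $1\le r<s$ are constants. The *arboricity* $\alpha$ is the least number of forests that cover $E$. We write $N(v)$ for the neighborhood of $v$ and $n_j$ for the number of $j$-cliques. For a nonempty clique $C$, let
$$\delta(C)=\min_{v\in C}\deg(v).$$
Degrees always refer to the input graph.

Let $X$ be a nonempty family of $r$-cliques. For $R\in X$, the *count* $d_X(R)$ is the number of $s$-cliques that contain $R$ and have all their $r$-subsets in $X$. Enlarging $X$ cannot decrease a count. Put $\mu(X)=\min_{R\in X}d_X(R)$. The *$(r,s)$-clique core number* of $R$ is
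$$\kappa(R)=\max\{\mu(X): R\in X\}.$$
As in [16], computing the *$(r,s)$ nucleus decomposition* means computing $\kappa(R)$ for every $r$-clique $R$.

Let $Y_1$ be the family of all $r$-cliques, and obtain $Y_{t+1}$ from $Y_t$ by deleting every $R$ with $d_{Y_t}(R)=\mu(Y_t)$. The *peeling complexity* $\rho=\rho_{(r,s)}(G)$ is the number of steps until nothing remains.

**Model of Computation.** We use the work-span model [7] with the conventions of [16]. Work counts operations, and span is the length of the longest chain of dependent operations. Concurrent reads, concurrent writes, and fetch-and-add on $O(\log n)$-bit words have unit cost. A bound holds *with high probability* (w.h.p.) if it fails with probability at most $n^{-c}$ for any desired constant $c$.

**Parallel Primitives.** On an array of length $N$, launching a parallel loop, filtering by a constant-time predicate, and taking a minimum each need $O(N)$ work and at most $O(\log N)$ span [7]. Appending to an array takes one fetch-and-add on its length.

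A *static hash table* on $N\ge n$ keys of $O(1)$ words occupies $O(N)$ space and answers lookups in $O(1)$ worst-case time. It can be built in $O(N)$ work and $O(\log N)$ span w.h.p. [1, 6].¹ Restarting on failure gives the same bounds in expectation. We pad smaller key sets to size $n$. Hashing is our only use of randomness.

**Graph Storage.** We keep each $N(v)$ in an array and build one static hash table on $E$, so that an adjacency test takes constant time.

¹ The cited construction takes $O(\log^* N)$ PRAM steps. If every step must be launched by binary forking, this adds a one-time span of $O(\log n\log^* n)$, which is still within (1).

## 4 $(r,s)$ Nucleus Decomposition

Section 4.1 describes the clique listing subroutine. Section 4.2 gives the peeling algorithm and its analysis.

### 4.1 Recursive Clique Listing Algorithm

Algorithm 1 grows a nonempty clique $C$ to size $j$, using only vertices greater than $x$.

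**Algorithm 1: Extending a clique**

```
Extend(C, x, j, f):
    if |C| = j: apply f to C and return
    u ← a vertex of C of least degree
    parfor w in N(u):
        if w > x and w is adjacent to every vertex of C:
            Extend(C ∪ {w}, w, j, f)
```

Every vertex that extends $C$ lies in $N(u)$, and new vertices are added in increasing order. Hence $f$ is applied exactly once to each $j$-clique $S\supseteq C$ whose vertices outside $C$ all exceed $x$. We use this in two ways:

- The calls Extend$(\{v\},v,j,f)$, over all $v\in V$, *list* every $j$-clique once.
- The call Extend$(R,0,s,f)$ visits every $s$-clique containing $R$ once.

This is the recursion REC-LIST-CLIQUES of [16], with edges directed toward the larger vertex number and each candidate set found by a scan.

### 4.2 $(r,s)$ Nucleus Decomposition Algorithm

Algorithm 2 stores the counts in a table $T$. Its bucketing structure consists of a level $k$, the current bucket $A$, and an array $L$ that contains all unpeeled $r$-cliques. A clique whose count drops to $k$ or below is peeled next at level $k$, as in [4]. When the bucket runs empty, a *refill* scans $L$ for the next level. A *round* is one iteration of the while loop.

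**Algorithm 2: Parallel $(r,s)$ nucleus decomposition**

```
 1  list the r-cliques into L; build a table T on L with all counts 0
 2  list the s-cliques; each atomically adds 1 to T[R] for each r-subset R
 3  k ← −1;  A ← ∅
 4  while some r-clique is unpeeled:
 5      if A = ∅:                                             ▷ refill
 6          filter the peeled cliques out of L
 7          k ← min{T[R] : R ∈ L};  A ← {R ∈ L : T[R] = k}
 8      flag the members of A;  A′ ← ∅
 9      parfor R in A: Extend(R, 0, s, Update)
10      mark each R in A as peeled, with output k;  A ← A′

    Update(S):
11      if some r-subset of S is peeled: return
12      a ← the number of r-subsets of S that are in A
13      for each r-subset Q of S that is not in A:
14          atomically subtract 1/a from T[Q]
15          if this took T[Q] from above k to at most k: append Q to A′
```

Line 1 lists twice, first to find the size of $L$ and then to fill it. The flags and marks are stored in $T$, and Line 4 tests a counter. The sets $A$ and $A'$ are arrays with $n_r$ slots, emptied by resetting their lengths. We scale the counts by the constant $\binom sr!$, so that Line 14 is an integer fetch-and-add. Thus Update takes constant time.

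**Example.** Let $(r,s)=(2,3)$, and let $G$ consist of a clique on $\{1,2,3,4\}$ together with the triangles $345$ and $456$. The first refill gives $k=1$ and $A=\{35,46,56\}$. Triangle $456$ is visited twice and subtracts $1/2$ from $T[45]$ each time. Triangle $345$ subtracts $1$ from both $T[45]$ and $T[34]$. The count of $45$ falls from $2$ to $0$, so the second round peels $45$ with output $1$, without a refill. The third round refills and peels the six remaining edges with output $2$.

**Correctness.** Let $X$ denote the family of unpeeled $r$-cliques. At the start of every round,

$$
T[R]=d_X(R)\ \text{ for all }R\in X,\qquad A=\{R\in X: T[R]\le k\}.\tag{2}
$$

This holds initially. A refill preserves (2), and it strictly increases the integer $k$ because $A$ was empty.

Now consider Line 9. An $s$-clique that has all its $r$-subsets in $X$, with $a\ge1$ of them in $A$, is visited $a$ times. It therefore subtracts exactly $1$ from each of its $r$-subsets outside $A$. No other $s$-clique changes $T$, so the counts become those of $X\setminus A$. These counts start above $k$ and only decrease. Hence a clique enters $A'$, exactly once, if and only if its count ends at most $k$. This restores (2).

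The next lemma is the usual monotonicity argument for peeling.

**Lemma 1.** *Algorithm 2 outputs $\kappa(R)$ for every $r$-clique $R$ and runs for at most $\rho$ rounds.*

*Proof.* Let $X_t$, $A_t$, and $k_t$ be the values at Line 8 of round $t$. The set $A_t$ is nonempty; let $R\in A_t$. If the latest refill took place in round $i\le t$, then $R\in X_i$ and $k_t=\mu(X_i)$, so $\kappa(R)\ge k_t$. Conversely, given a family $Y\ni R$, let $h\le t$ be the first round that peels some $Q\in Y$. Then $Y\subseteq X_h$, and
$$\mu(Y)\le d_{X_h}(Q)\le k_h\le k_t.$$
Hence $\kappa(R)=k_t$.

For the number of rounds, we show by induction that $X_t\subseteq Y_t$, starting from $X_1=Y_1$. If $X_t\subseteq Y_t$, then $Y_t$ contains a clique of core number $k_t$, so $\mu(Y_t)\le k_t$. Every $Q\in X_{t+1}$ has $d_{Y_t}(Q)\ge d_{X_t}(Q)>k_t$ and therefore lies in $Y_{t+1}$. Since $Y_{\rho+1}$ is empty, there is no round $\rho+1$. ∎

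**Theoretical Efficiency.** We charge all of the work to the sum
$$W=\sum_{C}\bigl(1+\delta(C)\bigr),$$
taken over the cliques $C$ with $1\le|C|<s$.

**Lemma 2** (after [5])**.** $W\le 2(n+2m)(2\alpha)^{s-2}$.

*Proof.* A subgraph on $p\ge1$ vertices has at most $\alpha(p-1)$ edges, so it has a vertex of degree less than $2\alpha$. Deleting such vertices one at a time gives an order in which every vertex has fewer than $2\alpha$ later neighbors. A vertex $v$ is then the first vertex of at most $\sum_{i=0}^{s-2}(2\alpha)^i\le2(2\alpha)^{s-2}$ of the cliques in the sum. Each of these contributes at most $1+\deg(v)$. Now sum over $v$. ∎

The order in this proof is never computed.

**Theorem 3.** *Let $1\le r<s$ be constants and let $m=\Omega(n)$. In the model of Section 3, Algorithm 2 computes the $(r,s)$ nucleus decomposition in $O(m\alpha^{s-2})$ work, in expectation and w.h.p., and in $O((\rho+1)\log n)$ span w.h.p. Its tables and arrays occupy $O(m+n_r)$ words. In particular, it meets the bounds (1).*

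*Proof.* Correctness is Lemma 1. By Lemma 2, the work bound follows if we show that the work is $O(W)$.

*Calls to Extend.* The algorithm makes four passes: two on Line 1, one on Line 2, and one formed by all executions of Line 9 together. Each pass starts Extend once from every vertex or once from every $r$-clique. Within a pass, a call with argument $C$ is determined by its starting clique, because the other vertices of $C$ are added in increasing order. The starting clique is a subset of $C$, so $C$ is the argument of at most $2^s$ calls per pass.

A call with $|C|<s$ takes $O(1+\delta(C))$ work apart from its recursive calls. A call with $|C|=s$ takes constant work, which we charge to the loop iteration that made it. All calls together therefore take $O(W)$ work. They visit every $r$-clique and every $s$-clique, so also $n_r+n_s=O(W)$.

*Refills.* Let $c(R)$ be the initial count of $R$. If $R$ is still in $L$ after the $i$-th refill, then
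$$i-1\le k\le T[R]\le c(R).$$
Thus $R$ is scanned in at most $c(R)+2$ refills, including the one that discards it. The work of all refills is at most proportional to
$$\sum_R\bigl(c(R)+2\bigr)=\binom sr n_s+2n_r=O(W).$$

*Remaining work.* The other steps of a round take $O(|A|)$ work, which sums to $O(n_r)$. The two hash tables take $O(m+n_r)=O(W)$ work, in expectation and w.h.p.

*Span and space.* Extend nests fewer than $s$ parallel loops, and every array has length polynomial in $n$. So the setup has span $O(\log n)$ w.h.p., and each of the at most $\rho$ rounds has span $O(\log n)$. The only tables and arrays are those of the graph, together with $T$, $L$, $A$, and $A'$. ∎

**Discussion.** Nothing in the proof depends on how the vertices are numbered. One may first renumber them by an $O(\alpha)$-orientation, as [16] does. That step takes $O(m)$ work and $O(\log^2 n)$ span [15], so the result still satisfies (1).

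The same charge also proves the work bound of (1) with the subroutines chosen in [16]. There, a call on $C\cup\{w\}$ is prepared by intersecting a set $I$ of common neighbors of $C$ with the out-neighbors of $w$. This takes expected work
$$O\bigl(1+\min(|I|,\deg(w))\bigr)=O\bigl(1+\delta(C\cup\{w\})\bigr).$$
The first intersection for a peeled clique $R$ likewise takes $O(1+\delta(R))$, so the recursion again costs $O(W)$. The Fibonacci heap takes $O(1)$ amortized expected work per insertion or update and $O(\log n)$ per extraction [18]. It adds $O(n_r+n_s+\rho\log n)$.

Our span bound is for the array-based buckets, and we make no span claim for the heap. The span quoted in [16] for one batch of heap updates is $O(\log^2 n)$, which by itself would give only $O(\rho\log^2 n)$ over all rounds. With arrays, the bound of $O(\log n)$ per round is immediate.

## 5 Conclusion

For constant $r$ and $s$, the work of parallel nucleus decomposition is governed by one sum of minimum degrees. Each clique is extended a constant number of times, and each $r$-clique is rescanned at most two more times than its initial count. In the model of Shi, Dhulipala, and Shun, these facts give their bounds without an orientation algorithm or a heap, and they remove the additive terms that those tools contribute.
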